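# Learning-augmented k-means and k-medians Clustering with Unbounded False Positives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning-augmented clustering, a predictor labels each data point with a guess of its optimal cluster. Earlier algorithms for adversarial label errors assume that every cluster has few false negatives and few false positives, and they bound both by one parameter. We separate the false negative rate $\alpha$ from the false positive rate $\beta$ and determine how the best polynomial-time approximation factor depends on each. For all fixed $\alpha,\beta\in(0,1]$, unless $\mathrm P=\mathrm{NP}$, this factor is $1+\Theta(\sqrt{\alpha(\alpha+\beta)})$ for Euclidean $k$-means and $1+\Theta(\alpha)$ for Euclidean $k$-medians. Near-optimal clustering is therefore possible even when predicted clusters consist almost entirely of false positives. For $k$-medians we obtain $1+2\alpha+O(\alpha^{6/5})$ in every metric with no bound on $\beta$. In general metrics the constant $2$ is optimal, even if $\beta=\alpha$ is promised.

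## 1 Introduction

Let $P$ be a multiset of $m$ points in $\mathbb R^d$. The $k$-means ($z=2$) and $k$-medians ($z=1$) problems ask for a set $C$ of $k$ centers minimizing
$$\operatorname{cost}(P,C)=\sum_{p\in P}\operatorname{dist}(p,C)^z,\qquad \operatorname{dist}(p,C)=\min_{c\in C}\|p-c\|.$$
We write $\mathrm{OPT}$ for the minimum. Both problems are NP-hard to approximate within some constant factor.

Ergun et al. (2022) showed that predicted labels overcome this hardness. In their model the input includes a partition $P_1,\dots,P_k$ of $P$ that resembles an unknown optimal partition $P_1^*,\dots,P_k^*$. We say that the prediction has *rates* $(\alpha,\beta)$ if, for every $i\in[k]$,
$$|P_i^*\setminus P_i|\le\alpha|P_i^*|\qquad\text{and}\qquad |P_i\setminus P_i^*|\le\beta|P_i|.$$
The usual label error rate is the case $\beta=\alpha$. For that case Nguyen, Chaturvedi and Nguyen (2023) gave $(1+O(\alpha))$-approximations for both problems. Their algorithms remove outliers from each $P_i$ and compute a center of what remains.

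The second condition fails easily on imbalanced data. Suppose two clusters have $10^6$ and $10^3$ points, and a classifier mislabels $1\%$ of each. Then $\alpha=0.01$, but $91\%$ of the smaller predicted cluster consists of false positives. Outlier removal may now discard exactly the points that matter.

In fact, the center of $P_i^*$ can no longer be estimated from $P_i$. On the line, let $P_2=\{0,1\}$, and let $P_1$ consist either of many copies of $0$ or of many copies of $1$. In both cases $\alpha$ is tiny and $\mathrm{OPT}=0$, but the correct second centers differ. This raises the following question:

*Is a bound on false positives needed at all, and how much does it help?*

### 1.1 Our Contributions

We answer the question for every pair of rates, up to absolute constants. Taking $\beta=1$ places no restriction on false positives.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all fixed rational $\alpha,\beta\in(0,1]$. Let*
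$$\mathcal E=\sqrt{\alpha(\alpha+\beta)}\ \text{ for Euclidean $k$-means},\qquad \mathcal E=\alpha\ \text{ for Euclidean $k$-medians}.$$
*Given a prediction with rates $(\alpha,\beta)$, a $(1+c_1\mathcal E)$-approximation can be computed in deterministic polynomial time, and computing a $(1+c_2\mathcal E)$-approximation is NP-hard.*

The two objectives have the same order of error when $\beta=\alpha$, but they separate when false positives are unrestricted. The error for $k$-means rises to $\Theta(\sqrt\alpha)$, while the error for $k$-medians stays $\Theta(\alpha)$. For $k$-medians in general metrics, even the leading constant is unchanged (Theorem 16 and Proposition 22).

| Work, Problem | Approx. Factor | False Positives |
|---|---|---|
| Ergun et al. (2022), $k$-Means | $1+20\alpha$ | $\beta=\alpha$ |
| Nguyen et al. (2023), $k$-Means | $1+5\alpha+O(\alpha^2)$ | $\beta=\alpha$ |
| Algorithm 1, $k$-Means | $1+4\sqrt\alpha+O(\alpha^{2/3})$ | unrestricted |
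| Algorithm 2, $k$-Means | $1+O(\alpha+\sqrt{\alpha\beta})$ | $\beta\le1/4$ |
| Nguyen et al. (2023), $k$-Medians | $1+7\alpha+O(\alpha^2)$ | $\beta=\alpha$ |
| Fan and Shin (2025), $k$-Medians | $1+4\alpha+O(\alpha^2)$ | $\beta=\alpha$ |
| Algorithm 3, $k$-Medians | $1+2\alpha+O(\alpha^{6/5})$ | unrestricted |

*Table 1: Guarantees for small $\alpha$. In $\mathbb R^d$ our algorithms lose a further factor $1+\varepsilon$ and take time $d\,m^{O(1/\varepsilon)}$.*

Our algorithms choose all centers together. Every false positive of one cluster is a false negative of another, so we charge it to the cluster it came from. A linear program expresses this accounting. The main difficulty is to round it without leaving some region with no nearby center.

**Running time.** Our algorithms are much slower than those of Nguyen et al. Coresets reduce the time to near-linear in $m$, plus $d(k/\varepsilon)^{O(1/\varepsilon)}$ (Appendix A.4). Some slowdown is necessary: for $k$-means with unrestricted false positives, time polynomial in $m$, $d$ and $1/\alpha$ is impossible unless $\mathrm P=\mathrm{NP}$ (Proposition 23). We do not determine the optimal constants in Euclidean space.

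### 1.2 Related Work

The closest work is that of Nguyen et al. (2023), whose lemma on the mean of a large subset we use in Algorithm 2. J. Huang et al. (2025) gave faster $k$-means algorithms and a $k$-medians factor of about $1+6\alpha$. Cheng et al. (2026) attained that factor without exponential dependence on $d$. Fan and Shin (2025) obtained $1+O(\alpha^{1/z})$ in general metrics. All of these assume $\beta=\alpha$. The lower bounds of Ergun et al. and of Fan and Shin concern the number of predictor queries.

Gamlath et al. (2022) treat random label noise. They also show that a bound on only the total number of adversarial errors does not help. Their balanced adversarial model, as described by Nguyen et al., bounds the symmetric difference of $P_i$ and $P_i^*$, and hence both kinds of error. Without predictions, recent preprints give $3+\ln2+\varepsilon$ for Euclidean $k$-means (Anand et al., 2026) and $1+2/e+\varepsilon$ for metric $k$-medians (OpenAI, 2026).

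Our linear program is the matroid median relaxation (Krishnaswamy et al., 2011), with proportion constraints like those of fair clustering (Bera et al., 2019). Restricting a fractional solution to a ball goes back to Lin and Vitter (1992). Sending unserved points to a backup center appears in Chudak and Shmoys (2003) and Cohen-Addad et al. (2019). Proposition 22 adapts the covering reductions of Lund and Yannakakis (1994), Feige (1998), and Guha and Khuller (1999).

## 2 $k$-Means

We begin with unrestricted false positives. The rounding in this case uses only the triangle inequality, so we treat $z=1$ and $z=2$ together. We write $\|p-q\|$ for distance in any metric, and assume $k\ge2$ and $\alpha<1$.

**Definition 2.**

1. The predicted label of $p$ is $\ell(p)$. We set $m_i=|P_i|$ and $a=\alpha/(1-\alpha)$.
2. $F$ is a finite set of candidate centers. In $\mathbb R^d$ it consists of all averages of $\lceil1/\varepsilon\rceil$ data points, with repetition allowed. In a general metric, $F$ is part of the input and all centers must lie in $F$.
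3. An *option* is a pair $s=(i,c)\in[k]\times F$, with label $\ell(s)=i$ and center $c_s=c$. It is *native* to $p$ if $\ell(s)=\ell(p)$, and *foreign* to $p$ otherwise.

Let $y_s$ be the extent to which option $s$ is chosen, and $x_{ps}$ the extent to which it serves $p$. Its native and foreign loads are
$$n_s=\sum_{p:\,\ell(p)=\ell(s)}x_{ps},\qquad f_s=\sum_{p:\,\ell(p)\ne\ell(s)}x_{ps}.$$
We minimize $\sum_{p,s}x_{ps}\|p-c_s\|^z$ subject to the following constraints, for all $i,p,s$:
$$\begin{gathered}\sum_{s:\,\ell(s)=i}y_s=1,\qquad \sum_sx_{ps}=1,\qquad 0\le x_{ps}\le y_s,\\ f_s\le\alpha(n_s+f_s),\qquad n_s\ge(1-\beta)\,m_{\ell(s)}\,y_s.\end{gathered}\tag{LP}$$
Note that $f_s\le an_s$, and that the last constraint is vacuous when $\beta=1$. Fix an optimal solution, call its value $L$, and discard options with $y_s=0$. Let $Y_i$ be the probability distribution that $y$ defines on the options with label $i$.

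**Lemma 3.** *The program is feasible, and $L\le(1+\varepsilon)\mathrm{OPT}$.*

It is tempting to draw one option from each $Y_i$. However, $Y_i$ may be spread over distant regions. Two labels can each rely on the other to cover one region, and both may then be drawn elsewhere. We prevent this by cutting off the tail of each distribution.

**Definition 4.** For $0<\tau<1/2$, let $r_i^\tau(u)$ be the least $R$ such that $\Pr_{s\sim Y_i}[\|u-c_s\|\le R]\ge1-\tau$. This is a $1$-Lipschitz function of $u$. Let $o_i^\tau$ minimize it over $P\cup F$. Let $B_i^\tau$ be the set of options with label $i$ whose centers are within $r_i^\tau(o_i^\tau)$ of $o_i^\tau$.

**Lemma 5.** *For $u\in P\cup F$ and $s\in B_i^\tau$, we have $\|u-o_i^\tau\|\le2r_i^\tau(u)$ and $\|u-c_s\|\le3r_i^\tau(u)$.*

> **Algorithm 1: Clustering with Unrestricted False Positives**
>
> **Input:** $P_1,\dots,P_k$, rate $\alpha$, and a threshold $\gamma\in(\alpha,1/2)$.
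> 1. Solve (LP) with $\beta=1$.
> 2. For each $i$ independently, draw $\sigma_i$ from $Y_i$ conditioned on $B_i^\gamma$.
> 3. Return $C=\{c_{\sigma_1},\dots,c_{\sigma_k}\}$.

Write $\kappa=1/(1-\gamma)$. Conditioning increases the probability of any option by a factor of at most $\kappa$. For the analysis, each point selects an option, which need not be one that was drawn.

**Definition 6.** Given $\sigma_1,\dots,\sigma_k$, each point $p$ independently selects an option $s(p)$ as follows. Let $t=\sigma_{\ell(p)}$. With probability $x_{pt}/y_t$, it selects $t$. Otherwise it selects a foreign option $s$ with probability proportional to $x_{ps}$. For an option $t$ with label $i$, set
$$\varphi(t)=\sum_{p\in P_i}\mathbb E\big[\|p-c_{s(p)}\|^z\ \big|\ \sigma_i=t\big].$$

If $\sigma_{\ell(p)}\sim Y_{\ell(p)}$, the second case has probability $1-\sum_{t\text{ native}}x_{pt}=\sum_{s\text{ foreign}}x_{ps}$. So the rule is well defined, and under this distribution
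$$\Pr[s(p)=s]=x_{ps}\ \text{ for every }s,\qquad\text{whence}\qquad\sum_ty_t\varphi(t)=L.\tag{1}$$

When $p$ selects a foreign option, we send it on to a random native point $q$ of that option and follow the selection of $q$. The labels of $p$ and $q$ differ, so their selections are nearly independent. Only if $q$ also selects a foreign option do we use a worst-case distance bound.

**Lemma 7.** *Let $\sigma_1,\dots,\sigma_k$ be random options with $\ell(\sigma_i)=i$, and let $C$ be their centers. Suppose that $\Pr[\sigma_i=t,\sigma_j=t']\le\kappa^2y_ty_{t'}$ for all $i\ne j$ and all $t,t'$. Suppose also that a fixed function $D$ satisfies $\operatorname{dist}(c,C)\le D(c)$ for all $c\in F$ in every outcome. Then*
$$\big(\mathbb E\operatorname{cost}(P,C)\big)^{1/z}\le\Big(\sum_i\mathbb E\varphi(\sigma_i)\Big)^{1/z}+(\kappa^2a)^{1/z}\Big(2L^{1/z}+\Big(\sum_sf_sD(c_s)^z\Big)^{1/z}\Big).$$

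For Algorithm 1, Lemma 5 allows $D=3\min_ir_i^\gamma$. An individual $r_i^\gamma$ can be enormous, but the minimum is small on average. If no label is concentrated near a point, then a $\gamma$ fraction of that point is served by distant or foreign options. Foreign service makes up only an $\alpha<\gamma$ fraction of any option's load, so the program must pay for the difference.

**Lemma 8.** *For $\alpha<\gamma<1/2$,*
$$\Big(\sum_sf_s\min_ir_i^\gamma(c_s)^z\Big)^{1/z}\le\omega L^{1/z},\qquad\text{where }\ \omega=\frac{\alpha^{1/z}(1+\gamma^{1/z})}{\gamma^{1/z}-\alpha^{1/z}}.$$

By (1), Algorithm 1 has $\sum_i\mathbb E\varphi(\sigma_i)\le\kappa L$. Substituting this and Lemma 8 into Lemma 7 proves the following.

**Theorem 9.** *In any metric, for $z\in\{1,2\}$, $\alpha<\gamma<1/2$ and any $\beta$, Algorithm 1 has expected cost at most*
$$\kappa\big(1+(\kappa a)^{1/z}(2+3\omega)\big)^z L.$$
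*For $z=2$, small $\alpha$ and $\gamma=\alpha^{2/3}$, this is $(1+4\sqrt\alpha+O(\alpha^{2/3}))L$.*

We now use the bound on false positives, for Euclidean $k$-means. When $\beta<1/2$, any two options with the same label share many native points, so their native means are close. Labels with $P_i=\emptyset$ carry no load, and we ignore them.

> **Algorithm 2: $k$-Means with Two Error Rates**
>
> **Input:** $P_1,\dots,P_k$ and rates $\alpha<1$, $\beta<1/2$.
> 1. Solve (LP). For each option $s$, let $\bar c_s=\frac1{n_s}\sum_{p\in P_{\ell(s)}}x_{ps}\,p$.
> 2. For each $i$ independently, draw $\sigma_i\sim Y_i$.
> 3. Return $\{\bar c_{\sigma_1},\dots,\bar c_{\sigma_k}\}$.

**Lemma 10.** *Let $A$ and $A'$ be the sums of $x_{ps}\|p-\bar c_s\|^2$ over native and foreign pairs $(p,s)$, respectively. Let $b=\beta/(1-2\beta)$. Then*
$$A+A'\le(1+a)L\qquad\text{and}\qquad\sum_sf_s\,\mathbb E\|\bar c_s-\bar c_{\sigma_{\ell(s)}}\|^2\le4abA.$$

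**Theorem 11.** *Algorithm 2 has expected cost at most $(1+a)\big(\sqrt{ab}+\sqrt{1+ab}\big)^2L$.*

**Corollary 12.** *The upper bounds of Theorem 1 hold.*

## 3 $k$-Medians

Theorem 9 already gives $1+O(\alpha)$ for $k$-medians. In this section we reduce the leading constant to $2$, which is the contribution of the term $2L$ in Lemma 7. This requires making both the loss from conditioning and the term involving $D$ of order $o(\alpha)L$.

We take $\gamma$ much larger than $\alpha$ and consider the cost carried by the tails,
$$T=\sum_{t\notin B_{\ell(t)}^\gamma}y_t\varphi(t).$$
If $T\ge\gamma L$, deleting the tails saves enough to pay for the conditioning. Otherwise we keep most of each tail. We intervene only when a label is drawn from its extreme tail, or when it and a nearby label are both drawn from their tails.

> **Algorithm 3: $k$-Medians with Unrestricted False Positives**
>
> **Input:** $P_1,\dots,P_k$ and a small rate $\alpha>0$. Set $\gamma=\alpha^{3/5}$.
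> 1. Solve (LP) with $z=1$ and $\beta=1$. If $T\ge\gamma L$, round as in Algorithm 1 and stop.
> 2. For each $i$, let $\pi(i)$ be a label $j\neq i$ minimizing $r_j^\gamma(o_i^\gamma)$.
> 3. Draw $\sigma_i^0$ from $Y_i$, and $\sigma_i^1$ from $Y_i$ conditioned on $B_i^\gamma$, all independently. Call $i$ *away* if $\sigma_i^0\notin B_i^\gamma$.
> 4. Set $\sigma_i=\sigma_i^1$ if $i$ is away and, in addition, either $\pi(i)$ is away or $\sigma_i^0\notin B_i^{\gamma^2}$. Otherwise set $\sigma_i=\sigma_i^0$.
> 5. Return $C=\{c_{\sigma_1},\dots,c_{\sigma_k}\}$.

A location is now guaranteed a nearby center if one label is strongly concentrated near it, or if two labels are moderately concentrated near it.

**Definition 13.** Let
$$\rho(u)=\min\Big\{\min_ir_i^{\gamma^2}(u),\ \min_{i\ne j}\max\{r_i^\gamma(u),r_j^\gamma(u)\}\Big\}.$$

**Lemma 14.** *The options produced by steps 2–4 satisfy the hypotheses of Lemma 7 with $D=11\rho$. Moreover, $\Pr[\sigma_i=t]\le(1+2\kappa\gamma^2)y_t$.*

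The threshold $\gamma^2$ is smaller than $\alpha$, so Lemma 8 does not apply to it. We instead use the constraint $f_s\le an_s$ twice. A label that dominates a region can get foreign service there only from labels that do not dominate it. Those labels in turn need foreign service for a $\gamma$ fraction of their own points.

**Lemma 15.** *If $T\le\gamma L$ and $\eta:=5a/\gamma+2a^2/\gamma^3\le1/2$, then $\sum_sf_s\rho(c_s)\le2\eta L$.*

**Theorem 16.** *In any metric, for all sufficiently small $\alpha$ and any $\beta$, Algorithm 3 has expected cost at most $(1+2\alpha+O(\alpha^{6/5}))L$.*

*Proof.* We have $\kappa=1+O(\alpha^{3/5})$. If $T\ge\gamma L$, then $\sum_i\mathbb E\varphi(\sigma_i)\le\kappa(L-T)\le L$. Lemmas 7 and 8 bound the expected cost by $(1+\kappa^2a(2+3\omega))L$, and $\omega=O(\alpha^{2/5})$.

Otherwise, (1) and Lemmas 7, 14 and 15 bound it by
$$\big(1+2\kappa\gamma^2+\kappa^2a(2+22\eta)\big)L.$$
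Here $\gamma^2=\alpha^{6/5}$ and $\eta=O(\alpha^{1/5})$. ∎

## 4 Lower Bounds

We reduce from Max-Cut. Let $\operatorname{mc}(G)$ be the size of a maximum cut of $G=(V,E)$, and let $n=|V|$.

**Theorem 17** (Berman and Karpinski, 1999). *There is a constant $\zeta>0$ such that, given an integer $K$ and a graph $G$ of maximum degree $3$, it is NP-hard to distinguish $\operatorname{mc}(G)\ge K$ from $\operatorname{mc}(G)\le K-\zeta n$.*

Each vertex gets a center with two equally good positions. Each edge contributes light, distant points that reward opposite choices at its endpoints. For $k$-means, a $\max(\alpha,\beta)$ fraction of ambiguous points moves a center by about $\sqrt{\alpha+\beta}$ times the root mean square cluster radius. Points of mass $\alpha$ at $1/\sqrt\alpha$ radii then change the relative cost by about $\sqrt{\alpha(\alpha+\beta)}$. Heavy clusters absorb the remaining label errors.

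**Definition 18.** Let $\{g_v,e_v:v\in V\}$ be the standard basis of $\mathbb R^{2n}$, and let $k=2n$. Let $H_0$ be a sufficiently large absolute integer constant, and put $\theta=\max(\alpha,\beta)$. Each vertex $v$ has two *anchors*, $h_v=Hg_v$ and $h_v'$, and a gadget given by the following table.

| | $k$-Means | $k$-Medians |
|---|---|---|
| $H$ | $H_0\lceil\sqrt{\theta/\alpha}\rceil$ | $H_0\lceil1/\alpha\rceil$ |
| *core* points, of weight $1$ each | $h_v$ | $h_v\pm e_v$ |
| *swing* points, of weight $\mu=1/\lceil10^4/\theta\rceil$ each | $h_v-g_v\pm3e_v$ | none |
| *ballast* point, of weight $M=\lceil H^2/\min(\alpha,\beta)\rceil$ | $h_v'=h_v-2g_v$ | $h_v'=-h_v$ |
| weight $\nu$ of an edge point | $\mu/H^2$ | $1/H$ |
| radius $r$ | $1/4$ | $H/10$ |

Each edge $vw$ contributes two *edge points*
$$p_{vw}^\pm=H\big(2g_v+2g_w\pm(e_v+e_w)\big).$$
There are two labels, $v$ and $v'$, for each vertex. Core points get label $v$, and the ballast gets label $v'$. Swing points get label $v$ if $\beta\ge\alpha$, and $v'$ otherwise. An edge point gets label $v'$ for one of its endpoints $v$.

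All weights are integer multiples of $\nu$, with multipliers depending only on $\alpha$ and $\beta$. So they can be replaced by repeated points.

**Lemma 19.** *Every optimal solution has exactly one center within distance $r$ of each anchor.*

**Lemma 20.** *The prediction has rates $(\alpha,\beta)$.*

**Lemma 21.** *There are $Z,\lambda>0$, depending only on $n,|E|,\alpha,\beta$, such that*
$$\big|\mathrm{OPT}-(Z-\lambda\operatorname{mc}(G))\big|=O(\lambda n/H).$$
*For $k$-means, $Z=O(\mu n)$ and $\lambda=\Theta(\mu^2/H)$. For $k$-medians, $Z=O(n)$ and $\lambda=\Theta(1/H)$. The implied constants are absolute and independent of $H_0$.*

*Proof of the lower bounds in Theorem 1.* Choose $H_0$ so that the error in Lemma 21 is at most $\lambda\zeta n/4$. The two cases of Theorem 17 then give optimal costs that differ by at least $\lambda\zeta n/2$. The relative gap is $\Omega(\mu/H)=\Omega(\sqrt{\alpha\theta})$ for $k$-means, and $\Omega(1/H)=\Omega(\alpha)$ for $k$-medians. By Lemma 20 the prediction is valid in both cases. Finally, $\theta\ge(\alpha+\beta)/2$. ∎

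Two further reductions concern the constant in Theorem 16 and the running time.

**Proposition 22.** *Fix a rational $\alpha\in(0,1)$ and $\varepsilon>0$. In finite metrics with given candidate centers, it is NP-hard to approximate $k$-medians within $1+2\alpha(1-\alpha)-\varepsilon$ from a prediction with rates $(\alpha,\alpha)$.*

**Proposition 23.** *Fix $c>0$. Unless $\mathrm P=\mathrm{NP}$, no algorithm with running time $\operatorname{poly}(m,d,1/\alpha)$ gives a $(1+O(\alpha^c))$-approximation for Euclidean $2$-means from every prediction with rates $(\alpha,1)$.*

## A Appendix

### A.1 Missing proofs for $k$-Means

**Proof of Lemma 3.** We first show that $F$ contains a $(1+\varepsilon)$-approximate center for every nonempty $S\subseteq P$. This needs proof only in $\mathbb R^d$. Let $j=\lceil1/\varepsilon\rceil$. For $z=2$, the average of $j$ uniform samples from $S$ has expected cost $1+1/j$ times the optimum (Inaba et al., 1994).

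For $z=1$ we use the same argument with weighted samples. Let $c$ be a geometric median of $S$, with cost $K$. If $c\in S$, then $c\in F$. Otherwise $\sum_{p\in S}(p-c)/\|p-c\|=0$. Put $h=\sum_{p\in S}1/\|p-c\|$, and sample $p$ with probability $1/(h\|p-c\|)$. The average $\hat c$ of $j$ independent samples satisfies $\mathbb E\hat c=c$ and $\mathbb E\|\hat c-c\|^2=K/(jh)$. Therefore
$$\mathbb E\sum_{p\in S}\|p-\hat c\|\le\sum_{p\in S}\frac{\mathbb E\|p-\hat c\|^2+\|p-c\|^2}{2\|p-c\|}=K+\frac K{2j}.$$

Choose such a center $c_i$ for each $P_i^*$, arbitrarily if $P_i^*$ is empty. For $s=(i,c_i)$, set $y_s=1$, and set $x_{ps}=1$ for $p\in P_i^*$. Set all other variables to zero. Then $n_s=|P_i\cap P_i^*|$ and $f_s=|P_i^*\setminus P_i|$, so the last two constraints are exactly the assumed rates. ∎

**Proof of Lemma 5.** Let $R=r_i^\tau(u)$, so that $r_i^\tau(o_i^\tau)\le R$. The set $B_i^\tau$ and the set of options with label $i$ within $R$ of $u$ each have probability more than $1/2$ under $Y_i$. They therefore share an option, which gives $\|u-o_i^\tau\|\le2R$. Every option in $B_i^\tau$ is within a further $R$ of $o_i^\tau$. ∎

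**Proof of Lemma 7.** Every option $s$ with $f_s>0$ has $n_s>0$. For each such option, draw a representative $q(s)\in P_{\ell(s)}$ with $\Pr[q(s)=q]=x_{qs}/n_s$, independently of everything else.

Fix $p$, and let $s=s(p)$ and $X_0=\|p-c_s\|$. If $s$ is native to $p$, then $c_s\in C$, and we set $X_1=X_2=X_3=0$. Otherwise let $q=q(s)$ and $s'=s(q)$, and set
$$X_1=\|c_s-q\|,\qquad X_2=\|q-c_{s'}\|,\qquad X_3=\mathbf 1[s'\text{ is foreign to }q]\,D(c_{s'}).$$
In all cases $\operatorname{dist}(p,C)\le X_0+X_1+X_2+X_3$.

Since $\ell(p)\ne\ell(q)$, the hypothesis and (1) show that a given triple $(s,q,s')$ occurs with probability at most $\kappa^2x_{ps}(x_{qs}/n_s)x_{qs'}$. Summed over all $p$ to which $s$ is foreign, this is at most $\kappa^2a\,x_{qs}x_{qs'}$. Summing out $s'$ for $X_1$, and $s$ for $X_2$ and $X_3$, gives
$$\sum_p\mathbb EX_1^z\le\kappa^2aL,\qquad\sum_p\mathbb EX_2^z\le\kappa^2aL,\qquad\sum_p\mathbb EX_3^z\le\kappa^2a\sum_{s'}f_{s'}D(c_{s'})^z.$$
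Also $\sum_p\mathbb EX_0^z=\sum_i\mathbb E\varphi(\sigma_i)$. Minkowski's inequality completes the proof. ∎

**Proof of Lemma 8.** Let $R=\min_ir_i^\gamma$, which is $1$-Lipschitz. Put
$$N=\Big(\sum_pR(p)^z\Big)^{1/z},\qquad W=\Big(\sum_sf_sR(c_s)^z\Big)^{1/z}.$$
We have $f_s\le\alpha\sum_px_{ps}$ and $R(c_s)\le\|p-c_s\|+R(p)$. Minkowski's inequality gives
$$W\le\alpha^{1/z}(L^{1/z}+N).\tag{2}$$

Fix $p$. Since $R(p)\le r^\gamma_{\ell(p)}(p)$, the native options at distance less than $R(p)$ have total $y$-mass at most $1-\gamma$. As $x_{ps}\le y_s$, the remaining options serve at least a $\gamma$ fraction of $p$. Each of them is foreign to $p$ or at distance at least $R(p)$. Hence
$$\gamma R(p)^z\le\sum_sx_{ps}\big(\|p-c_s\|+\mathbf 1[s\text{ is foreign to }p]\,R(c_s)\big)^z.$$
Summing over $p$ and applying Minkowski's inequality gives $\gamma^{1/z}N\le L^{1/z}+W$. Substitute this into (2) and solve for $W$. ∎

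**Proof of Lemma 10.** We use Lemma 3 of Nguyen et al. (2023) in weighted form. Let $J$ be a weighted set with total weight $N$, mean $\bar J$, and cost $K$ about its mean. If $J_1$ is a part of $J$ with weight $N_1>0$, then
$$\|\bar J-\bar J_1\|^2\le\frac{N-N_1}{NN_1}\,K.\tag{3}$$
Indeed, when $N_1<N$, replacing $J_1$ and its complement by their means shows that $K\ge\frac{NN_1}{N-N_1}\|\bar J-\bar J_1\|^2$.

Apply (3) to the points served by $s$ and to their native part. Moving the center from the overall mean to $\bar c_s$ multiplies the cost by at most $1+f_s/n_s\le1+a$. The overall mean costs no more than $c_s$, so $A+A'\le(1+a)L$.

For the second claim, fix options $s,t$ with label $i$. Give $p\in P_i$ the weight $x_{ps}/y_s\le1$. This weighted set has mean $\bar c_s$ and total weight $N_s=n_s/y_s$. Let $K_s$ be its cost about $\bar c_s$, so that $A=\sum_sy_sK_s$. Write $N_s=(1-\xi)m_i$ and $N_t=(1-\xi')m_i$, where $\xi,\xi'\in[0,\beta]$.

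The pointwise minimum of the weights for $s$ and $t$ has total at least $(1-\xi-\xi')m_i$. Let $u$ be its mean. By (3),
$$N_s\|\bar c_s-u\|^2\le\frac{\xi'}{1-\xi-\xi'}K_s\le bK_s,$$
$$N_s\|\bar c_t-u\|^2\le\frac{\xi(1-\xi)}{(1-\xi')(1-\xi-\xi')}K_t\le bK_t.$$
The last step uses $\xi(1-\xi)\le\beta(1-\beta)$. Thus $N_s\|\bar c_s-\bar c_t\|^2\le2b(K_s+K_t)$. Since $f_s\le ay_sN_s$, the sum in the lemma is at most
$$2ab\sum_{s,t:\,\ell(s)=\ell(t)}y_sy_t(K_s+K_t)=4abA.\qquad∎$$

**Proof of Theorem 11.** Serve $p$ by the returned center whose label is $\ell(s(p))$. If $s$ is foreign to $p$, the event $s(p)=s$ is independent of $\sigma_{\ell(s)}$. By (1), Minkowski's inequality and Lemma 10, the expected cost is at most
$$A+\big(\sqrt{A'}+2\sqrt{abA}\big)^2.$$
This is the squared length of the image of $(\sqrt A,\sqrt{A'})$ under the matrix $\begin{pmatrix}1&0\\2\sqrt{ab}&1\end{pmatrix}$, whose operator norm is $\sqrt{ab}+\sqrt{1+ab}$. Now use $A+A'\le(1+a)L$. ∎

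**Proof of Corollary 12.** If $\alpha\ge1/16$, then $\mathcal E\ge1/16$, and a constant-factor algorithm that ignores the labels suffices (Arya et al., 2004; Kanungo et al., 2004).

Otherwise take $\varepsilon=\alpha$. With $\gamma=4\alpha$ we have $\omega=O(1)$, so Theorem 9 gives $1+O(\alpha^{1/z})$. This covers $k$-medians, and $k$-means with $\beta>1/4$. For $k$-means with $\beta\le1/4$, Theorem 11 gives $1+O(\alpha+\sqrt{\alpha\beta})$.

Both algorithms draw their centers $\hat c_i$ independently. Hence
$$\mathbb E\operatorname{dist}(p,C)^z=\int_0^\infty\prod_i\Pr\big[\|p-\hat c_i\|^z>t\big]\,dt$$
is a sum of polynomially many terms, also after some centers are fixed. The method of conditional expectations removes the randomness. For $z=1$, irrational distances on $P\cup F$ can first be replaced by a rational metric within a factor $1+\varepsilon$. ∎

### A.2 Missing proofs for $k$-Medians

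**Proof of Lemma 14.** The event that $\sigma_i^1$ is used has probability at most $2\gamma^2$, and is independent of $\sigma_i^1$. Since $\Pr[\sigma_i^1=t]\le\kappa y_t$, the bound on $\Pr[\sigma_i=t]$ follows.

Next,
$$\mathbf 1[\sigma_i=t]\le\mathbf 1[\sigma_i^0=t]+\mathbf 1[i\text{ is away}]\,\mathbf 1[\sigma_i^1=t].$$
The right side has expectation at most $(1+\gamma\kappa)y_t=\kappa y_t$. The right sides for different labels are independent. This proves the bound on pairs.

Finally, fix $u\in F$. We always have $\sigma_i\in B_i^\gamma\cup B_i^{\gamma^2}$, and $r_i^\gamma\le r_i^{\gamma^2}$. So Lemma 5 gives $\operatorname{dist}(u,C)\le3r_i^{\gamma^2}(u)$ for every $i$.

Now suppose $i\ne j$ and $r_i^\gamma(u),r_j^\gamma(u)\le R$. If $\sigma_i\in B_i^\gamma$, then $\operatorname{dist}(u,C)\le3R$. If not, then $i$ is away and was not replaced. So $\pi(i)$ is not away, and $\sigma_{\pi(i)}\in B_{\pi(i)}^\gamma$. Since $\|u-o_i^\gamma\|\le2R$,
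$$r_{\pi(i)}^\gamma(o_i^\gamma)\le r_j^\gamma(o_i^\gamma)\le3R.$$
Lemma 5, applied at $o_i^\gamma$, gives $\operatorname{dist}(u,C)\le2R+9R$. ∎

**Proof of Lemma 15.** Let $\rho_i=\min(\rho,r_i^\gamma)$. The functions $\rho$ and $\rho_i$ are $1$-Lipschitz. Put
$$N=\sum_p\rho(p),\quad N'=\sum_p\rho_{\ell(p)}(p),\quad W=\sum_sf_s\rho(c_s),\quad W'=\sum_sf_s\rho_{\ell(s)}(c_s).$$
Use $f_s\le an_s$, and compare each option with its native points by the Lipschitz property. This gives
$$W\le a(L+N),\qquad W'\le a(L+N').\tag{4}$$

Fix $p\in P_i$. Since $\rho_i(p)\le r_i^\gamma(p)$, at least a $\gamma$ fraction of $p$ is served by options that are foreign or at distance at least $\rho_i(p)$. Every option satisfies $\rho_i(p)\le\|p-c_s\|+\rho(c_s)$. Summing as in Lemma 8,
$$\gamma N'\le L+W.\tag{5}$$

We now bound $N$. If $\rho(p)\le3r_i^\gamma(p)$, then $\rho(p)\le3\rho_i(p)$. Such points contribute at most $3N'$ in total.

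Suppose instead that $\rho(p)>3r_i^\gamma(p)$. For $j\ne i$, Definition 13 gives $\rho(p)\le\max\{r_i^\gamma(p),r_j^\gamma(p)\}$. So $\rho(p)\le r_j^\gamma(p)$, which means $\rho_j(p)=\rho(p)$.

Let $U$ be the set of options with label $i$ at distance at least $\rho(p)$ from $p$. It has $y$-mass at least $\gamma^2$, because $\rho(p)\le r_i^{\gamma^2}(p)$. By Lemma 5 it is disjoint from $B_i^\gamma$.

Draw $t\sim Y_i$, and let $p$ select $s=s(p)$ as in Definition 6 with $\sigma_i=t$. On the event $t\in U$,
$$\rho(p)\le\|p-c_s\|+\mathbf 1[s\text{ is foreign to }p]\,\rho_{\ell(s)}(c_s).$$
For native $s$ this holds because $s=t\in U$. For foreign $s$ it holds because $\rho(p)=\rho_{\ell(s)}(p)$. Taking expectations and using (1),
$$\gamma^2\rho(p)\le\mathbb E\big[\mathbf 1[t\notin B_i^\gamma]\,\|p-c_{s(p)}\|\big]+\sum_{s\text{ foreign to }p}x_{ps}\,\rho_{\ell(s)}(c_s).$$
Summed over all points, the two terms on the right total $T$ and $W'$. Therefore
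$$N\le3N'+(T+W')/\gamma^2.\tag{6}$$

By (4) and (5), $W'\le2a(L+W)/\gamma$. With $T\le\gamma L$, inequalities (5) and (6) give
$$N\le(4/\gamma+2a/\gamma^3)(L+W).$$
Now (4) gives $W\le\eta(L+W)$, and so $W\le2\eta L$. ∎

### A.3 Missing proofs for Lower Bounds

An edge point has squared norm $10H^2$. Its squared distance to $h_v$ is $7H^2$ if $v$ is one of its endpoints, and $11H^2$ otherwise. Edge points of disjoint edges are orthogonal.

**Proof of Lemma 19.** First, a ball of radius $\sqrt8H$ contains at most $50$ edge points. Otherwise it contains points of $26$ edges, and six of those edges are pairwise disjoint. Six orthogonal vectors of squared norm $10H^2$ have mean squared distance at least $10H^2\cdot\frac56>8H^2$ from any point, a contradiction.

Let $C$ be optimal, and suppose the set $I$ of anchors with no center within $r$ is nonempty. The balls of radius $r$ about the anchors are disjoint. Keep the closest center to each anchor outside $I$, and replace the other $|I|$ centers by the anchors in $I$. Call the result $C'$. Every anchor is within $r$ of $C'$, and is no farther from $C'$ than from $C$.

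A point whose cost increases was served by a removed center, at a distance smaller than its distance to $C'$. We charge the increase to that center. Every edge point is within $\sqrt7H+r\le\sqrt8H$ of $C'$. So at most $50$ edge points charge any one center.

For $k$-means, those points charge at most $400\nu H^2=400\mu$. Swing points are within $4$ of $C'$, so only the two from one gadget can charge a given center, for a total of at most $32\mu$. Core and ballast points do not lose. Each anchor in $I$ saves at least $r^2=1/16>432\mu$.

For $k$-medians, the edge points charge at most $50\sqrt8<142$. Core points are within $r+1$ of $C'$, so at most two charge a given center. Each loses at most $2$, since it is at distance $1$ from its anchor. Each anchor in $I$ saves at least $\min(2r-4,Mr)$, which exceeds $146$ for large $H_0$.

In both cases $C'$ is cheaper than $C$, a contradiction. So $I$ is empty, and there are exactly as many centers as anchors. ∎

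**Proof of Lemma 20.** Let $c_v$ and $c_v'$ be the optimal centers near $h_v$ and $h_v'$, and give their clusters the labels $v$ and $v'$. Core points are served by $c_v$, the ballast by $c_v'$, and each swing point by one of these two.

An edge point $p$ of $vw$ is served by $c_v$ or $c_w$. The only close comparison is for $k$-means. There $\|p-h_v'\|^2=7H^2+4H+4\ge(\sqrt7H+3/4)^2$, and $3/4>2r$.

The predicted and optimal clusters $v$ both contain the core, of weight at least $1$. The false negatives weigh at most $6\nu$, plus $2\mu$ when there are swing points and $\beta<\alpha$. This total is at most $\alpha$. The only possible false positives are swing points when $\beta\ge\alpha$, and they weigh at most $2\mu\le\beta$.

The predicted and optimal clusters $v'$ both contain the ballast. Errors of either kind weigh at most $2\mu+6\nu\le1\le\min(\alpha,\beta)M$. ∎

**Proof of Lemma 21.** Write $c_v=h_v+u_v$ in an optimal solution. We use the assignments found in the proof of Lemma 20, and the identity
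$$\max(s,s')+\max(-s,-s')=|s-s'|.\tag{7}$$

*$k$-Means.* Let $\delta=\mu/(1+\mu)$ and $u^\pm=\delta(-g_v\pm3e_v)$. Choose $s_v\in\{\pm1\}$ to minimize $\Delta_v=\|u_v-u^{s_v}\|$.

Let $J$ be the set of swing points served by $c_v$, and let $o_J=\sum_{p\in J}(p-h_v)$. Suppose first that $c_v'$ is placed at $h_v'$. Completing the square, the gadget costs
$$20\mu-G_J+(1+|J|\mu)\|u_v-u_J\|^2,\qquad u_J=\frac{\mu o_J}{1+|J|\mu},\quad G_J=\frac{\mu^2\|o_J\|^2}{1+|J|\mu}.$$
If $|J|=1$, then $G_J=10\mu\delta$ and $u_J\in\{u^+,u^-\}$. If $|J|\in\{0,2\}$, then $G_J\le4\mu^2\le10\mu\delta-5\mu^2$ and $\|u_J-u^+\|^2\le10\mu^2$. In that case $\Delta_v^2\le2\|u_v-u_J\|^2+20\mu^2$.

Moving $c_v'$ from $h'_v$ to the mean of its cluster saves at most $10\mu^2/M$. So in every case the gadget costs at least
$$20\mu-10\mu\delta+\Delta_v^2/4-10\mu^2/H^2.$$

For an edge point,
$$\|p_{vw}^\pm-c_v\|^2\ge7H^2-2\langle p_{vw}^\pm-h_v,u_v\rangle\ge7H^2+2H\delta\mp6H\delta s_v-6H\Delta_v.$$
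Each $c_v$ serves at most six edge points, and $\Delta_v^2/4-36\nu H\Delta_v\ge-(36\mu/H)^2$. Set
$$Z=n(20\mu-10\mu\delta)+\nu|E|(14H^2+4H\delta),\qquad\lambda=12\nu H\delta.$$
Summing and using (7) gives $\mathrm{OPT}\ge Z-\lambda\operatorname{mc}(G)-O(n\mu^2/H^2)$.

Conversely, let the signs $s_v$ describe a maximum cut, and take $c_v=h_v+u^{s_v}$ and $c_v'=h_v'$. This solution costs at most $Z-\lambda\operatorname{mc}(G)+20\nu\delta^2|E|$. The last term is also $O(n\mu^2/H^2)$.

*$k$-Medians.* Let $s_ve_v$ be the point of the segment $[-e_v,e_v]$ closest to $u_v$, and let $\Delta_v=\|u_v-s_ve_v\|$. Write $u_v=te_v+u^\perp$ with $u^\perp\perp e_v$. The triangle inequality for the planar vectors $(|t-1|,\|u^\perp\|)$ and $(|t+1|,\|u^\perp\|)$ shows that the core costs at least
$$2\sqrt{\max(1,t^2)+\|u^\perp\|^2}\ge2\sqrt{1+\Delta_v^2}.$$
Projecting onto the direction of $p_{vw}^\pm-h_v$ gives
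$$\|p_{vw}^\pm-c_v\|\ge\sqrt7H\mp s_v/\sqrt7-\Delta_v.$$
By Cauchy–Schwarz, $2\sqrt{1+\Delta_v^2}-6\nu\Delta_v\ge2\sqrt{1-9\nu^2}\ge2-18\nu^2$. By convexity, $\sum_{vw\in E}|s_v-s_w|\le2\operatorname{mc}(G)$ on $[-1,1]^V$. Set
$$Z=2n+2\sqrt7|E|,\qquad\lambda=2\nu/\sqrt7.$$
Summing and using (7) gives $\mathrm{OPT}\ge Z-\lambda\operatorname{mc}(G)-18\nu^2n$.

Conversely, take $c_v=h_v+s_ve_v$ for a maximum cut, and $c_v'=h_v'$. Then
$$\|p_{vw}^\pm-c_v\|=\sqrt{7H^2\mp2Hs_v+1}\le\sqrt7H\mp s_v/\sqrt7+1/H.$$
This solution costs at most $Z-\lambda\operatorname{mc}(G)+3\nu^2n$. ∎

**Proof of Proposition 22.** A Label Cover instance is a biregular bipartite graph $(U,V,E)$ with alphabets $\Sigma_U,\Sigma_V$ and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. An assignment of symbols satisfies $e=uv$ if $\pi_e$ sends the symbol of $u$ to that of $v$. For every $\eta>0$ there are constant-size alphabets for which it is NP-hard to distinguish satisfiable instances from those in which no assignment satisfies more than an $\eta$ fraction of the edges (Raz, 1998; Feige, 1998).

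We may assume that all degrees are equal. To arrange this, take $|V|$ copies of each vertex of $U$ and $|U|$ copies of each vertex of $V$, and join all copies of adjacent vertices. This preserves the value of the instance.

The candidate centers are the pairs (vertex, symbol), and $k$ is the number of vertices. On an edge $e=uv$, the *value* of $(u,\xi)$ is $\pi_e(\xi)$, and the value of $(v,\xi)$ is $\xi$.

For each edge $e$, endpoint $w$ of $e$, and $S\subseteq\Sigma_V$, create a point with predicted label $w$ and weight $\alpha^{|S|}(1-\alpha)^{|\Sigma_V\setminus S|}$. These rational weights can be replaced by repeated points. The point is at distance $1$ from

- the candidates of $w$ whose value on $e$ is outside $S$, and
- the candidates of the other endpoint whose value on $e$ is in $S$.

It is at distance $3$ from all other candidates. Distinct points are at distance $2$, as are distinct candidates. This is a metric, and the total weight is $2|E|$.

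A satisfying assignment puts exactly one center at distance $1$ from each point, which is optimal. Each incident edge contributes weight $1$ to $P_w$, weight $1$ to $P_w^*$, and weight $1-\alpha$ to their intersection. So the rates are $(\alpha,\alpha)$.

Now suppose no assignment satisfies more than an $\eta$ fraction of the edges. Consider any $k$ centers, with $k_w$ of them at vertex $w$. Let $j_{uv}=k_u+k_v$, whose average over the edges is $2$. Call an edge *matched* if two centers at its opposite ends have the same value on it. Assigning each vertex the symbol of a random one of its centers shows that, for every $J$, at most a $2/J+\eta J^2$ fraction of the edges are matched.

On an unmatched edge, the points that pay $3$ have weight at least
$$\alpha^{k_u}(1-\alpha)^{k_v}+\alpha^{k_v}(1-\alpha)^{k_u}\ge2\big(\alpha(1-\alpha)\big)^{j_{uv}/2}.$$
By Jensen's inequality, the total cost is at least
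$$2|E|\big(1+2\alpha(1-\alpha)-4/J-2\eta J^2\big).$$
Choose $J$ large and then $\eta$ small. Running the assumed algorithm up to its time bound and evaluating its output distinguishes the two cases. ∎

**Proof of Proposition 23.** Computing the clique number $Q$ of a regular graph on $n$ vertices is NP-hard, as one sees by complementing instances of independent set in cubic graphs. Define a vector $p_v$ for each vertex, using one coordinate for each pair $\{v,w\}$. In that coordinate, $p_v$ and $p_w$ have entries $1,1$ if they are adjacent and $n,-n$ otherwise. All other vectors have entry $0$ there.

These vectors have a common squared norm $K\le n^3$. For nonempty $S\subseteq V$, the quantity $\|\sum_{v\in S}p_v\|^2/|S|$ equals $K+|S|-1$ if $S$ is a clique, and is less than $K$ otherwise.

Add $M$ copies of the origin. The partition that separates $\{p_v:v\in S\}$ from all other points costs
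$$nK-\frac{\|\sum_{v\in S}p_v\|^2}{|S|}-\frac{\|\sum_{v\notin S}p_v\|^2}{M+n-|S|}.$$
Some optimal partition has this form, and the last term is at most $n^5/M$. Hence $\mathrm{OPT}$ is within $n^5/M$ of $nK-K-Q+1$, and $\mathrm{OPT}\le n^4$.

Give the copies of the origin label $1$ and all the $p_v$ label $2$. This prediction has rates $(n/M,1)$. If $M$ is a sufficiently large polynomial in $n$, a $(1+O((n/M)^c))$-approximation determines $Q$. ∎

### A.4 Reducing the dependence on $m$

L. Huang et al. (2023) give a randomized near-linear-time algorithm with the following guarantee. It replaces a set in $\mathbb R^d$ by a weighted subset of the same total weight and size $\tilde O(k^2\varepsilon^{-2z-2})$. For all $k$ centers and all prescribed loads on them, it preserves the minimum cost of a fractional assignment within a factor $1\pm\varepsilon$.

Apply this to each $P_i$ separately. Taking the optimal centers and the loads $|P_i\cap P_j^*|$ shows that the union of the subsets has a fractional clustering with rates $(\alpha,\beta)$ and cost at most $(1+\varepsilon)\mathrm{OPT}$. Minimizing over the loads shows that the union preserves the ordinary cost of every set of $k$ centers.

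Our analyses use the optimal clustering only in Lemma 3, whose proof also applies to fractional clusters. The other proofs hold with every sum over points weighted. Running the algorithms on the union therefore loses a factor $1+O(\varepsilon)$ and takes additional time $d(k/\varepsilon)^{O(1/\varepsilon)}$.
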